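\documentclass[pra,aps,onecolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\N}[1]{\left\|#1\right\|}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Dimension Cost of Quantum Lorenz Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How large must a quantum system be to carry two states whose relative Lorenz curve is within $\epsilon$ of a prescribed curve? For smooth curves without straight segments, such as that of two shifted Gaussians, commuting states need dimension of order $\epsilon^{-1/2}$. We show that, for states that are block diagonal with blocks of fixed size $k$, the optimal exponent for every such curve is $1/(2\cdot3^{k-1})$. Thus, as $\epsilon\to0$, each level added to a quantum system divides by three the number of classical bits that must accompany it, and with unrestricted blocks the dimension grows more slowly than any power of $1/\epsilon$. For curves of class $C^s$, $s\ge2$, with nonvanishing curvature, the worst-case exponent is $1/\min\{s,2\cdot3^{k-1}\}$. In particular, in the worst case over all curves, noncommutativity does not improve the classical exponent.
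\end{abstract}

\maketitle

\section{Introduction}

The curve that Lorenz drew to describe the concentration of wealth~\cite{lorenz} has a second life in statistics, where it records the best trade-off between the two errors of a hypothesis test. By Blackwell's theorem it decides which pairs of distributions can be obtained from a given pair by a stochastic map~\cite{blackwell,torgersen}. Majorization and thermomajorization are both instances of this comparison~\cite{renes}.

Buscemi and Gour~\cite{BG} defined the relative Lorenz curve of two density matrices, and showed that it carries the same information as the hypothesis testing relative entropies and as their Hilbert $\alpha$-divergences. They display two such curves, both in dimension four. The first comes from commuting states and is a polygon. The second comes from random states and is rounded. This contrast suggests an inverse problem: given a curve, what is the smallest system that reproduces it to accuracy $\epsilon$?

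For commuting states this is polygonal approximation. With $n$ outcomes one obtains at most $n$ sides, and a curved arc is then approximated with an error of order $n^{-2}$, however smooth it is~\cite{MV}. The same power governs the quantization of binary-input channels~\cite{KT}. The quantum literature, as far as we know, has always started from the states. The testing region of given states has been described~\cite{jencova,BK} and approximated by conics~\cite{DB}. It has also been represented exactly by a classical pair on a continuous sample space~\cite{LHC,schmitt}, and bracketed between finite classical pairs of growing size~\cite{gour}. These representations show that noncommutativity produces no new curves. They leave open whether it saves dimension on a prescribed one, and we know of no general bound better than the classical $\epsilon^{-1/2}$.

In this paper we determine the saving, at the level of exponents. Two $n\times n$ density matrices have of order $n^2$ parameters, so one might expect it to be quadratic. This guess fails in both directions. For rough curves the exponent does not improve at all. For every smooth curve without straight segments, on the other hand, direct sums of $n$ qubits reach the error $n^{-6+o(1)}$, direct sums of $n$ qutrits reach $n^{-18+o(1)}$, and blocks of fixed size $k$ reach $n^{-2\cdot3^{k-1}+o(1)}$. None of these exponents can be improved. We also find the worst-case exponent for curves of finite smoothness and nonvanishing curvature. As an application, we obtain the exchange rate between quantum levels and classical bits for this task.

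\section{The dimension cost of a Lorenz curve}

The testing region of two density matrices $\rho_1,\rho_2$ is the set of points $(x,y)=(\Tr[E\rho_2],\Tr[E\rho_1])$ with $0\le E\le1$, and their Lorenz curve is its upper boundary~\cite{BG}. More generally, a \emph{Lorenz curve} $\Gamma$ is the upper boundary of any compact convex set $\cT\subseteq[0,1]^2$ that contains $(0,0)$ and is invariant under $(x,y)\mapsto(1-x,1-y)$. The distance between two curves is the Hausdorff distance between their regions, in the maximum norm.

We describe $\Gamma$ by its \emph{profile}
\[
f(t)=t+\max_{(x,y)\in\cT}\big[(1-t)y-(1+t)x\big],\qquad t\in\mathbb R .
\]
This is a reparametrized support function, so the distance between two curves is $\frac12\|f-\tilde f\|_\infty$. The profile is convex and equals $|t|$ for $|t|\ge1$. Hence
\[
f(t)=U\mu(t):=\int|u-t|\,d\mu(u)
\]
for a unique probability measure $\mu=f''/2$ on $[-1,1]$ with mean zero. This is Blackwell's \emph{standard measure}~\cite{torgersen}. Every such measure occurs, for the classical pair $(1\pm t)\,d\mu(t)$. For density matrices, the identity $2\Tr Y_+=\N{Y}_1+\Tr Y$ gives
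\begin{equation}\label{eq:profile}
f(t)=\N{X-t\tau}_1,\qquad X=\tfrac12(\rho_1-\rho_2),\quad\tau=\tfrac12(\rho_1+\rho_2).
\end{equation}

\begin{definition}
The \emph{dimension cost} $N_k(\Gamma,\epsilon)$ is the least $n$ for which there are two density matrices on $\mathbb C^n$, simultaneously block diagonal with blocks of size at most $k$, whose Lorenz curve is within $\epsilon$ of $\Gamma$.
\end{definition}

Thus $k=1$ means commuting states, and $k=\infty$ means no restriction.

\begin{definition}
Suppose that the standard measure of $\Gamma$ has a density $\nu$ that vanishes outside an interval $[a,b]\subseteq[-1,1]$. We call $\Gamma$ \emph{smooth} if $\nu\in C^\infty[a,b]$. For an integer $s\ge2$, we call it \emph{$s$-regular} if $\nu\in C^{s-2}[a,b]$ and $\nu>0$ on $[a,b]$.
\end{definition}

The parameter $t$ labels the point of $\Gamma$ with slope $(1+t)/(1-t)$. Atoms of $\mu$ correspond to straight segments, and the radius of curvature is $\sqrt2(1+t^2)^{3/2}\nu(t)$. The $s$-regular curves are therefore the $C^s$ arcs from $(0,0)$ to $(1,1)$ with nonvanishing curvature. For example, $\nu=1/2$ gives the parabola $\sqrt x+\sqrt{1-y}=1$. The curve of two normal distributions with equal variances and different means is smooth: there $t=\tanh(L/2)$, where the log-likelihood ratio $L$ is Gaussian under each hypothesis, so all derivatives of $\nu$ vanish at $\pm1$.

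Our main results are the following.

\begin{theorem}\label{th:smooth}
For every smooth Lorenz curve $\Gamma$ and every fixed integer $k\ge1$,
\[
\lim_{\epsilon\to0}\frac{\log N_k(\Gamma,\epsilon)}{\log(1/\epsilon)}=\frac1{2\cdot3^{k-1}} .
\]
Consequently, the limit is zero for $k=\infty$.
\end{theorem}

\begin{theorem}\label{th:finite}
Let $s\ge2$ be an integer. For every $s$-regular curve $\Gamma$ and every fixed $1\le k\le\infty$,
\[
\limsup_{\epsilon\to0}\frac{\log N_k(\Gamma,\epsilon)}{\log(1/\epsilon)}\le\frac1{\min\{s,\,2\cdot3^{k-1}\}} .
\]
There is an $s$-regular curve for which, for every $k$, the limit exists and equals the right-hand side.
\end{theorem}

The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\subsubsection{The classical case}

For signed measures, we write $\mu=\tilde\mu+O_*(\epsilon)$ if they have the same mass and the same first moment, and $\|U\mu-U\tilde\mu\|_\infty=O(\epsilon)$. Functions are identified with the measures of which they are densities. If a signed measure $\lambda$ on an interval $I$ has zero mass and zero first moment, then
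\begin{equation}\label{eq:local}
U\lambda=0\ \text{ outside the interior of }I,\qquad \|U\lambda\|_\infty\le|I|\,|\lambda|(I).
\end{equation}
This applies when we \emph{collapse} a positive measure, that is, replace it by an atom of equal mass at its barycentre.

Any standard measure can be cut into at most $3n$ consecutive pieces of length and mass at most $1/n$, splitting atoms if necessary. Collapsing each piece changes the profile by at most $n^{-2}$. This recovers the bound $N_1(\Gamma,\epsilon)=O(\epsilon^{-1/2})$ for every curve, which is the case $k=1$ of both upper bounds. By Theorem~\ref{th:finite} with $s=2$, unrestricted quantum states cannot improve this exponent in the worst case.

\section{Lower bounds}\label{sec:lower}

The factor three comes from a constraint on the spectrum of the average state $\tau$. A large gap in that spectrum produces an almost straight segment in the Lorenz curve.

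\begin{lemma}\label{lem:gap}
Suppose that the standard measure of $\Gamma$ has a density bounded by $D$. If a pair of states on $\mathbb C^n$ with blocks of size at most $k$ has its Lorenz curve within $\epsilon$ of $\Gamma$, then
\[
\epsilon\ge8D\,(16Dn)^{-2\cdot3^{k-1}} .
\]
\end{lemma}

\begin{proof}
The profile of $\Gamma$ satisfies $f(t+h)+f(t-h)-2f(t)\le2Dh^2$. The same second difference of the profile of the pair is then at most $2Dh^2+8\epsilon$. That profile is a sum of convex functions, one for each block, so the bound holds for each block separately.

Restrict to the support of $\tau$, and then to a block containing the largest eigenvalue of $\tau$. In this block let $\tau$ have eigenvalues $\tau_1\ge\dots\ge\tau_{k'}>0$, with $k'\le k$ and $\tau_1\ge1/n$, and put $\tau_{k'+1}=0$. Since $-\tau\le X\le\tau$, we have $X=\tau^{1/2}T\tau^{1/2}$ with $\N T\le1$.

Fix $j\le k'$ and let $V$ be the span of the first $j$ eigenvectors of $\tau$. Let $\phi\in V$ be a unit eigenvector of the compression of $T$ to $V$, with eigenvalue $t$. Then $(T-t)\phi$ is the component of $T\phi$ orthogonal to $V$, and has norm at most one. Put
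\[
m=\|\tau^{-1/2}\phi\|^{-2}\ge\tau_j,\qquad u=\sqrt m\,\tau^{-1/2}\phi,\qquad Y=X-t\tau .
\]
The unit vector $u$ satisfies
\[
\langle u|\tau|u\rangle=m,\qquad\langle u|Y|u\rangle=0,\qquad\|Yu\|\le\sqrt{m\tau_{j+1}} .
\]
Let $Q=1-|u\rangle\langle u|$. Pinching does not increase the trace norm, so $\N{Y\pm h\tau}_1\ge hm+\N{Q(Y\pm h\tau)Q}_1$ for $h>0$. Adding the two inequalities and using $\N{Y-QYQ}_1\le2\|Yu\|$, we obtain
\[
2Dh^2+8\epsilon\ge\N{Y+h\tau}_1+\N{Y-h\tau}_1-2\N Y_1\ge2hm-4\sqrt{m\tau_{j+1}} .
\]
The choice $h=m/(2D)$ gives $m^2/(2D)\le8\epsilon+4\sqrt{m\tau_{j+1}}$. One of the two terms on the right is thus at least $m^2/(4D)$. In terms of $a_j=\tau_j/(16D)$,
\begin{equation}\label{eq:cubic}
\epsilon\ge8Da_j^2\qquad\text{or}\qquad a_{j+1}\ge a_j^3 .
\end{equation}
The second alternative fails for $j=k'$. At the first index where it fails, $a_j\ge a_1^{3^{j-1}}\ge(16Dn)^{-3^{k-1}}$, because $D\ge1/2$. The first alternative at that index is the claim.
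\end{proof}

This proves the lower bound in Theorem~\ref{th:smooth}. The second obstruction does not depend on the size of the blocks. It rests on Newman's theorem~\cite{newman}: for every $d\ge5$ there are real polynomials $p,q$ of degree at most $d$, with $q\ne0$ on $[-1,1]$, such that $\big||x|-p(x)/q(x)\big|\le3e^{-\sqrt d}$ on that interval.

\begin{lemma}\label{lem:rational}
For $d\ge5$, the profile of any pair of states on $\mathbb C^n$ is within $3ne^{-\sqrt d}$, on $[-1,1]$, of a ratio of two real polynomials of degree at most $nd$ whose denominator has no zero there.
\end{lemma}

\begin{proof}
For $|t|\le1$ the matrix $Y=X-t\tau$ has norm at most one. Hence $\N Y_1$ is within $3ne^{-\sqrt d}$ of
\[
\Tr\big[p(Y)q(Y)^{-1}\big]=\frac{\Tr[p(Y)\operatorname{adj}q(Y)]}{\det q(Y)} .
\]
The entries of $p(Y)$ and $q(Y)$ have degree at most $d$ in $t$, so numerator and denominator have degree at most $nd$.
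\end{proof}

\begin{lemma}\label{lem:rough}
For every integer $s\ge2$ there is an $s$-regular curve with $N_\infty(\Gamma,\epsilon)\ge\epsilon^{-1/s+o(1)}$.
\end{lemma}

\begin{proof}
Choose disjoint intervals $I_j\subset[-\frac12,\frac12]$ of length $1/(2j^2)$, $j\ge1$, and cut $I_j$ into $2^j$ cells of equal length $h_j$. Inside these cells place rescaled copies of a fixed smooth bump, with alternating signs and height $a_j=ch_j^s/j$. On $[-1,1]$, let $f$ be $(1+t^2)/2$ plus all the bumps. The bumps have disjoint supports and $C^s$ norms $O(c/j)$. For small $c>0$, therefore, $f\in C^s$ and $f''>0$, and $f$ is the profile of an $s$-regular curve.

Suppose that a pair in dimension $n\le1/\epsilon$ approximates this curve within $\epsilon$. Lemma~\ref{lem:rational}, with $d=O(\log^2(1/\epsilon))$, gives a rational function $R$ within $3\epsilon$ of $f$. Take the largest $j$ with $a_j>3\epsilon$, so that $2^j=\epsilon^{-1/s+o(1)}$. Then $R(t)-(1+t^2)/2$ changes sign at least $2^j-1$ times in $I_j$. Its numerator has degree at most $nd+2$, and so $nd+2\ge2^j-1$.
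\end{proof}

Lemma~\ref{lem:gap} applies to this curve too. The two lemmas together give the lower bound in Theorem~\ref{th:finite}.

\section{Optimal approximation by blocks}\label{sec:upper}

We call a measure $\mu$ a \emph{$k$-block} if
\[
U\mu(t)=\big\|\tau^{1/2}(T-t)\tau^{1/2}\big\|_1
\]
for some $\tau>0$ and some Hermitian $T$ of size at most $k$. By convexity, any such $\tau$ and $T$ define a positive measure, of mass $\Tr\tau$ and first moment $\Tr[\tau T]$. The block \emph{lies in} an interval if the spectrum of $T$ does, and it is then supported in that interval. Atoms are $1$-blocks. Positive multiples, translates and dilates of $k$-blocks are $k$-blocks.

A sum of $B$ such blocks lying in $[-1,1]$, with total mass one and mean zero, is by Eq.~\eqref{eq:profile} the standard measure of the states
\[
\rho_{1,2}=\bigoplus_b\tau_b^{1/2}(1\pm T_b)\tau_b^{1/2},
\]
of dimension at most $kB$. Both upper bounds will follow from the next statement.

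\begin{theorem}\label{th:core}
Fix $k\ge2$, $0<\beta<2\cdot3^{k-1}$, $0<\gamma<1$, a degree $d$, and $C_0\ge1$. Let $g:[-1,1]\to[1/C_0,C_0]$ be a polynomial of degree at most $d$ between consecutive points of $n^{-1}\mathbb Z$. Then there is a sum $\tilde\mu$ of $O(n^{1+\gamma})$ $k$-blocks lying in $[-1,1]$ such that $g=\tilde\mu+O_*(n^{-\beta})$. The constants do not depend on $n$ or $g$.
\end{theorem}

The construction works in rounds. We use blocks whose spectra nearly saturate the cubic relation~\eqref{eq:cubic}. Each consists of one main peak and a few much lighter and narrower side peaks. The main peaks can be fitted to a given density. The side peaks cannot be subtracted, since all blocks are positive. We therefore fit slightly less than the density, which leaves a positive remainder with a dip at each side peak. This remainder is smaller by a power of $n$ and only slightly more complicated, and it becomes the target of the next round.

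Throughout, $n$ is large, and $\lesssim$ and $O(\cdot)$ hide constants independent of $n$. Fix $0<\eta<1/4$ such that $2(3-\eta)3^{k-2}\ge\beta$, and put
\begin{equation}\label{eq:scales}
w_2=n^{\eta-3},\qquad w_{j+1}=w_j^3\quad(2\le j<k),\qquad v=w_k .
\end{equation}
Then $v^2\le n^{-\beta}$. Let $J(t)=J_0(t/v)/v$, where $J_0$ is a fixed smooth even probability density, supported in $[-1,1]$ and positive in its interior. The function $J*|\cdot|-|\cdot|$ is bounded by $v$ and vanishes outside $[-v,v]$. Hence, for a positive measure $\lambda$ of compact support,
\begin{equation}\label{eq:mollify}
\|J*\lambda\|_\infty\lesssim1\quad\Longrightarrow\quad\lambda=J*\lambda+O_*(v^2),
\end{equation}
since the hypothesis gives mass $O(v)$ to every interval of length $v$.

\subsection{A single block}

The main peak will be close to the probability density
\[
\kappa_w(t)=\frac12\frac{d^2}{dt^2}\sqrt{t^2+w^2}=\frac{w^2}{2(t^2+w^2)^{3/2}} .
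\]
Let $T$ be the $k\times k$ matrix with $T_{i,i+1}=T_{i+1,i}=1/2$ and all other entries zero. Let $T_j$ be its upper left $j\times j$ corner, let $\Lambda_j\subset[-1,1]$ be the spectrum of $T_j$, and let $\Lambda=\bigcup_j\Lambda_j$. Given $0<w\le1/n$, put $w_1=w$ and
\[
\tau=\operatorname{diag}(\tau_1,\dots,\tau_k),\qquad\tau_1=1,\qquad\tau_{j+1}=w_j^2\tau_j\quad(j<k).
\]
By Eq.~\eqref{eq:scales},
\begin{equation}\label{eq:ratio}
\tau_j/w_j=w^2/w_2\le n^{1-\eta}\qquad(2\le j\le k).
\end{equation}
Denote the resulting $k$-block by $\mu_w$.

\begin{lemma}\label{lem:block}
We can write $\mu_w=p_w+q_w$, with $p_w$ a function and $q_w$ a distribution, so that, uniformly in $w$:
\begin{enumerate}[label=\roman*)]
\item $|p_w(t)-\kappa_w(t)|\lesssim w^{1/4}/(|t|+w)$ for $|t|\le5$;
\item $\displaystyle|J*q_w(t)|\lesssim n^{1-\eta}\sum_{j=2}^k\frac{w_j}{\dist(t,\Lambda_j)+w_j}$ for all $t$;
\item $|(J*\mu_w)^{(r)}(t)|\lesssim(\dist(t,\Lambda)+v)^{-1-r}$ for all $t$ and each fixed $r\ge0$.
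\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y_t=\tau^{1/2}(T-t)\tau^{1/2}$. Applying $\int_0^\infty\ln(1+x^2/\omega^2)\,d\omega=\pi|x|$ to each eigenvalue gives a form of Coulson's integral formula~\cite{coulson},
\begin{equation}\label{eq:coulson}
f(t):=\N{Y_t}_1=\frac2\pi\int_0^\infty\ln\big|\det(1+iY_t/\omega)\big|\,d\omega .
\end{equation}
The integrand is nonnegative. Up to a term independent of $t$, it equals $\sum_z\ln|t-z|$, where $z$ runs over the eigenvalues of $T+i\omega\tau^{-1}$.

\emph{Location of the eigenvalues.} Set $\tau_{k+1}=0$, $\Omega_1=(\tau_2,\infty)$, and $\Omega_j=(\tau_{j+1},\tau_j]$ for $2\le j\le k$. We claim that, for $\omega\in\Omega_j$, every eigenvalue $z$, with $y=\operatorname{Im}z$, satisfies
\begin{equation}\label{eq:roots}
\frac\omega{\tau_j}+\frac{\tau_{j+1}}\omega+\dist(z,\Lambda_j)\lesssim y .
\end{equation}
Let $u$ be a unit eigenvector and $d_l=\omega/\tau_l$. Then $|\operatorname{Re}z|\le1$ and $y=\sum_ld_l|u_l|^2$. If $\omega>1$, then $y\ge\omega$ and the claim follows. Otherwise $d_j\le1<d_{j+1}$, where $d_{k+1}=\infty$. The left side of~\eqref{eq:roots} is then at most $4+y$, so we may assume that $y$ is below a small constant depending on $k$.

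We have $\sum_{l>j}|u_l|^2\le y$. With $u_l=0$ outside $1\le l\le k$, the eigenvalue equation reads
\[
\tfrac12(u_{l-1}+u_{l+1})=(z-id_l)u_l .
\]
Its coefficients are bounded for $l\le j$. Solving it downwards gives $|u_l|\lesssim|u_j|+|u_{j+1}|$ for $l\le j$. Since $u$ is normalized and $y$ is small, $|u_j|\gtrsim1$, and hence $y\gtrsim d_j$. If $j<k$, the equation for $l=j+1$ now forces $d_{j+1}|u_{j+1}|\gtrsim1$, so that
\[
y\ge d_{j+1}|u_{j+1}|^2\gtrsim|u_{j+1}|\gtrsim1/d_{j+1} .
\]
Finally, the first $j$ equations show that $T_j-z$ maps $(u_1,\dots,u_j)$ to a vector of norm at most $d_j+|u_{j+1}|\lesssim y$. As $T_j$ is Hermitian, $\dist(z,\Lambda_j)\lesssim y$. This proves~\eqref{eq:roots}.

For real $t$ we have $|t-z|\ge y$, and for $j<k$ we have $\omega/\tau_j+\tau_{j+1}/\omega\ge2w_j$. It follows that
\begin{equation}\label{eq:distance}
|t-z|\gtrsim\dist(t,\Lambda_j)+w_j+\omega/\tau_j\qquad(\omega\in\Omega_j,\ j<k).
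\end{equation}
For $j=k$ the same holds with $|t-z|+v$ on the left.

\emph{Side peaks.} For every $r\ge0$,
\begin{equation}\label{eq:log}
\big|(J*\ln|\cdot-z|)^{(r+2)}(t)\big|\lesssim(|t-z|+v)^{-2-r} .
\end{equation}
If $|t-z|\ge2v$, this follows by differentiating the logarithm. Otherwise, differentiate $J$ and replace $\ln|\cdot-z|$ by $\ln(|\cdot-z|/v)$, whose absolute value has integral $O(v)$ over $[t-v,t+v]$.

Let $f_j$ be the contribution of $\Omega_j$ to Eq.~\eqref{eq:coulson}, and define $p_w=f_1''/2$ and $q_w=\sum_{j\ge2}f_j''/2$. Integrating~\eqref{eq:log} over $\omega$ with the help of~\eqref{eq:distance} gives
\[
|(J*f_j)^{(r+2)}(t)|\lesssim\tau_j\,(\dist(t,\Lambda_j)+w_j+v)^{-1-r} .
\]
This proves (iii), and together with Eq.~\eqref{eq:ratio} it proves (ii).

\emph{Main peak.} For $|t|\le6$, the matrix $Y_t$ differs by $O(w^2)$ from
\[
\begin{pmatrix}-t&w/2\\w/2&0\end{pmatrix}\oplus0,
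\]
whose trace norm is $\sqrt{t^2+w^2}$. Also, $f-f_1$ is an integral over $\omega\le w^2$, so it is $O(w^2\ln(1/w))$. Thus $e(t)=f_1(t)-\sqrt{t^2+w^2}$ satisfies $|e|\lesssim w^2\ln(1/w)$ on $[-6,6]$. Since $\Lambda_1=\{0\}$, Eq.~\eqref{eq:distance} gives $|e'''(t)|\lesssim(|t|+w)^{-2}$. Compare $e''(t)$ with the second difference quotient of step $a=w^{1/4}(|t|+w)$. For $|t|\le5$ we find
\[
|e''(t)|\lesssim\frac{w^2\ln(1/w)}{a^2}+\frac a{(|t|+w)^2}\lesssim\frac{w^{1/4}}{|t|+w},
\]
which is (i).
\end{proof}

\subsection{Fitting the main peaks}

We say that a function $g$, depending on $n$, has \emph{complexity} $N$ if there is a set $S$ of at most $N$ points such that, away from $S$,
\begin{equation}\label{eq:complexity}
|g^{(r)}(t)|\le C_r\,n^A\dist(t,S)^{-r}\qquad\text{for all }r\ge0 .
\end{equation}
Here $C_r$ and $A\ge0$ do not depend on $n$, and $A$ does not depend on $r$. Enlarging $S$ preserves the bound. Moreover,
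\begin{equation}\label{eq:smoothed}
|(J*g)^{(r)}(t)|\lesssim n^A(\dist(t,S)+v)^{-r},
\end{equation}
as one sees by differentiating $g$ if $\dist(t,S)\ge2v$ and $J$ otherwise.

In the next two lemmas we assume the following:
\begin{itemize}
\item $\delta=n^{-\gamma'}$ for a fixed $0<\gamma'<1$;
\item $g$ is defined on $[-3,3]$, lies between two positive constants, and has complexity $N$, with $n\le N\le n^2$;
\item $\chi\ge0$ is smooth and supported in $[-1,1]$, and it and each of its derivatives are bounded independently of $n$.
\end{itemize}
The first lemma adapts to a variable scale two devices from the theory of mixture models: correcting the mixing density to gain order~\cite{KRV}, and discretizing it by matching moments~\cite{GV}.

\begin{lemma}\label{lem:fit}
There is a sum $F(t)=\sum_bm_b\,\kappa_{w(b)}(t-x_b)$ of $O(N\delta^{-3})$ terms, with $m_b>0$, $|x_b|\le1$ and $\delta^2v\le w(b)\le1/n$, such that $F=J*(\chi g)+O(1/n)$ uniformly on $\mathbb R$.
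\end{lemma}

\begin{proof}
Add the points of $n^{-1}\mathbb Z\cap[-3,3]$ to $S$, and put $\ell(t)=\dist(t,S)+v$ and $\bar g=J*g$. Since $\ell$ is $1$-Lipschitz, there is a smooth partition of unity adapted to it~\cite[Sec.~1.4]{hormander}. It consists of functions $\psi_i\ge0$ with $\sum_i\psi_i\le1$ and with equality on $[-1,1]$. Each $\psi_i$ is supported in an interval of length $\ell_i$ inside $[-2,2]$, on which $\ell\lesssim\ell_i\le\ell/4$, and $|\psi_i^{(r)}|\lesssim\ell_i^{-r}$. These intervals have bounded overlap, and their number is $O(\int_{-2}^2dt/\ell)=O(N\ln n)\le n^3$. Fix an integer $p$ with $n^{A+7}\delta^{2p-1}\le1$, and define
\[
P_lh=\sum_i\kappa_{2^l\delta\ell_i}*(\psi_ih),\qquad0\le l\le2p .
\]
For large $n$, all the widths $2^l\delta\ell_i$ lie in $[\delta^2v,1/n]$.

\emph{First approximation.} We show that $P_l\bar g$ is bounded, and equals $\bar g+o(1)$ on $[-1,1]$. Interpolate, on intervals of length $\delta^{1/2}\ell$, between $\bar g=O(1)$ and Eq.~\eqref{eq:smoothed} with $r$ so large that $n^A\delta^{r/2}\le1$. This gives $|\bar g'|\lesssim\delta^{-1/2}/\ell$. For a given $t$, only $O(1)$ of the intervals are within their own length of $t$. Since $\int|u|\kappa_w(u)\,du=w$, convolution changes each of the corresponding functions $\psi_i\bar g$ by $O(\delta^{1/2})$. Since $\kappa_w(u)\le w^2/|u|^3$, the other indices contribute at most a constant times
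\[
\delta^2\int_{-2}^2\frac{dx}{|t-x|+v}\lesssim\delta^2\ln n .
\]
Therefore
\[
h=\bar g-\frac1{2p+1}\sum_lP_l\bar g
\]
is bounded on $[-2,2]$ and is $o(1)$ on $[-1,1]$.

The $r$th derivative of the $i$th term of $P_l\bar g$ is $O\big(n^A(\ell_i+\dist(t,\supp\psi_i))^{-r}\big)$: differentiate $\psi_i\bar g$ when $t$ is within $\ell_i$ of its support, and the kernel otherwise. As $\ell(t)\lesssim\ell_i+\dist(t,\supp\psi_i)$, summing gives
\begin{equation}\label{eq:h}
|h^{(r)}|\lesssim n^{A+3}\ell^{-r}.
\end{equation}

\emph{Correction.} We use Richardson extrapolation in the width. Define real numbers $c_l$ and a signed kernel $K$ by
\[
c(z)=\sum_{l=0}^{2p}c_l2^{lz}=\prod_{q=1}^p\Big(\frac{2^z-4^q}{1-4^q}\Big)^2,\qquad K=\sum_lc_l\,\kappa_{2^l} .
\]
For $|u|>w$, $\kappa_w(u)$ is a series in $w^{2q}|u|^{-2q-1}$, $q\ge1$. Since $c(2q)=0$ for $1\le q\le p$, we get $K(u)=O(|u|^{-2p-3})$. Next,
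\[
\int|u|^zK(u)\,du=\frac{c(z)}{\sqrt\pi}\,\Gamma\Big(\frac{z+1}2\Big)\Gamma\Big(1-\frac z2\Big),
\]
where $\Gamma(\cdot)$ is Euler's function. This holds directly for $-1<\operatorname{Re}z<2$, and by analytic continuation up to $\operatorname{Re}z<2p+2$. The poles at $z=2,4,\dots,2p$ are simple, while the zeros of $c$ there are double. Hence the even function $K$ has integral one and vanishing moments of orders $1,\dots,2p$.

By Taylor's formula and Eq.~\eqref{eq:h}, convolution with $K$ dilated by $\delta\ell_i$ changes $\psi_ih$ by $O(n^{A+3}\delta^{2p})$. Summing over $i$, we get $\sum_lc_lP_lh=h+O(1/n)$ on $[-1,1]$. Consequently, on that interval,
\[
\sum_lP_la_l=\bar g+O(1/n),\qquad a_l:=\frac{\bar g}{2p+1}+c_lh .
\]
The functions $a_l$ are bounded, and for large $n$ they are positive on $[-1,1]$.

\emph{Cutoff.} For $w\le1/n$ we have $|u|\kappa_w(u)\le(1+n^2u^2)^{-1}$. As $\chi$ is Lipschitz, this implies $P_l(\chi a_l)=\chi P_la_l+O(1/n)$. Also $\chi\bar g=J*(\chi g)+O(v)$. Thus, on all of $\mathbb R$,
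\[
\sum_lP_l(\chi a_l)=J*(\chi g)+O(1/n).
\]

\emph{Discretization.} Each mixing density $\psi_i\chi a_l$ is nonnegative. Cut its supporting interval, intersected with $[-1,1]$, into $O(\delta^{-2})$ pieces of length at most $\delta^2\ell_i$. On each piece, Gaussian quadrature replaces it by at most $p$ positive atoms with the same moments up to order $2p-1$. Since $\|\kappa_w^{(2p)}\|_\infty\lesssim w^{-2p-1}$, the error for each pair $(i,l)$ is at most a constant times
\[
\ell_i\,(\delta^2\ell_i)^{2p}(\delta\ell_i)^{-2p-1}=\delta^{2p-1}.
\]
The total error is $O(1/n)$, and the number of atoms is $O(N\delta^{-2}\ln n)$.
\end{proof}

Replacing each kernel by a block completes one round.

\begin{lemma}\label{lem:round}
There are a sum $\tilde\mu$ of $O(N\delta^{-3})$ $k$-blocks lying in $[-2,2]$, and a function $R$ of complexity $O(N\delta^{-3})$ supported in $[-3,3]$, such that
\[
\chi g=\tilde\mu+R+O_*(v^2),\qquad\|R\|_\infty\lesssim n^{-\eta}.
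\]
\end{lemma}

\begin{proof}
With $F$ as in Lemma~\ref{lem:fit}, put
\[
\tilde\mu=\sum_bm_b\,\mu_{w(b)}(\cdot-x_b),\qquad R=J*J*(\chi g)-J*\tilde\mu .
\]
The function $F$ is bounded, and $\kappa_w\ge1/(6w)$ on $[-w,w]$. This has two consequences. First,
\begin{equation}\label{eq:sum1}
\sum_b\frac{m_b}{|t-x_b|+w(b)}\lesssim\int_{-2}^2\frac{F(x)\,dx}{|t-x|+\delta^2v}\lesssim\ln n .
\end{equation}
Second, the points $x_b$ in any interval of length $1/n$ have total weight $O(1/n)$. Hence $\sum_bm_b\lesssim1$ and, for all $t$ and $j\ge2$,
\begin{equation}\label{eq:sum2}
\sum_b\frac{m_bw_j}{|t-x_b|+w_j}\lesssim\frac1n+w_j\ln n\lesssim\frac1n .
\end{equation}
Now $R$ vanishes outside $[-3,3]$, and
\[
R=J*\big(J*(\chi g)-F\big)+J*\sum_bm_b(\kappa_{w(b)}-p_{w(b)})(\cdot-x_b)-\sum_bm_b(J*q_{w(b)})(\cdot-x_b).
\]
On $[-3,3]$, the first term is $O(1/n)$. The second is $O(n^{-1/4}\ln n)$, by Lemma~\ref{lem:block}(i) and Eq.~\eqref{eq:sum1}. The third is $O(n^{-\eta})$, by Lemma~\ref{lem:block}(ii) and Eq.~\eqref{eq:sum2} applied at the points $t-\lambda$, $\lambda\in\Lambda_j$. This proves the bound on $R$.

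In particular $J*\tilde\mu$ is bounded. Applying Eq.~\eqref{eq:mollify} to $\tilde\mu$, to $\chi g$ and to $J*(\chi g)$ gives $\chi g-\tilde\mu=R+O_*(v^2)$. Finally, $1/v$ is a fixed power of $n$. Eq.~\eqref{eq:smoothed} for $\chi g$ and Lemma~\ref{lem:block}(iii) therefore show that $R$ satisfies~\eqref{eq:complexity} for the set $S\cup\bigcup_b(x_b+\Lambda)$.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Put $\theta=n^{-\eta/2}$, and fix an integer $G$ with $\theta^G\le v^2$. It depends only on $k$ and $\eta$. Take $\delta=n^{-\gamma/(4G)}$.

To keep the blocks inside $[-1,1]$, we shrink them near the endpoints. Choose intervals $I_i=[y_i-s_i,y_i+s_i]$ of bounded overlap, with $4s_i\le1-|y_i|\lesssim s_i$, and a smooth partition of unity $\chi_i$ on $(-1,1)$ with $\supp\chi_i\subseteq I_i$ and $|\chi_i^{(r)}|\lesssim s_i^{-r}$. There are $O(1)$ intervals of each dyadic size. Each tripled interval meets $O(1)$ others, all of comparable length. The \emph{$i$th chart} is the affine coordinate in which $I_i$ becomes $[-1,1]$. A function on $(-1,1)$ has \emph{local complexity} $N$ if, in every chart, its restriction to $[-3,3]$ has complexity $N$, with constants independent of $i$.

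The function $g_0=g$ has local complexity $O(n)$. Suppose that, for some $m<G$, the function $g_m$ lies between two positive constants and has local complexity $O(n\delta^{-3m})$, which is below $n^2$. Apply Lemma~\ref{lem:round} in each chart to $g_m-\theta$ and $\chi_i$. In the original coordinate the error in the $i$th chart is $O_*(s_i^2v^2)$, and all the measures involved have total variation $O(s_i)$. We may therefore sum over $i$, and obtain
\[
g_m-\theta=\tilde\mu_m+R_m+O_*(v^2).
\]
Here $\tilde\mu_m$ has $O(n\delta^{-3m-3})$ blocks in each chart, $R_m$ has local complexity of the same order, and $\|R_m\|_\infty\lesssim\theta^2$. The function $g_{m+1}=1+R_m/\theta$ is thus $1+o(1)$, so it satisfies the hypotheses for the next round, and
\[
g_m=\tilde\mu_m+\theta g_{m+1}+O_*(v^2).
\]
The constants in~\eqref{eq:complexity} may grow from round to round, but the number of rounds is fixed. After $G$ rounds,
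\[
g=\sum_{m<G}\theta^m\tilde\mu_m+\theta^Gg_G+O_*(v^2).
\]

Collapse $\theta^Gg_G$, which has mass $O(v^2)$. The blocks from charts with $s_i<v$ have total mass $O(v)$ and lie within $O(v)$ of the endpoints. Collapse them into one atom at each end. By Eq.~\eqref{eq:local}, these changes cost $O_*(v^2)$. There remain $O(\ln n)$ charts, each with $O(n^{1+3\gamma/4})$ blocks. Since $v^2\le n^{-\beta}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:smooth}]
Let $k\ge2$, fix $\beta$ and $\gamma$ as in Theorem~\ref{th:core}, and choose $d$ with $\gamma(d+1)\ge\beta$. Cut $[a,b]$ into $\lceil n^\gamma\rceil$ equal cells. On each cell, a Taylor polynomial of $\nu$, lowered by a constant, gives a polynomial $P$ of degree at most $d$ with $0\le\nu-P\lesssim n^{-\beta}$.

The part of the cell where $P\ge n^{-\beta}$ splits into $O(\ln n)$ intervals, on each of which $P$ lies between two consecutive powers of two. After rescaling, Theorem~\ref{th:core} applies to $P$ on each such interval $I$, with $C_0=2$, and gives the error $O_*(|I|^2n^{-\beta})$. The part of $\nu$ not yet accounted for is nonnegative and has mass $O(n^{-\beta})$, and we collapse it.

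We have written $\nu=\tilde\mu+O_*(n^{-\beta})$ with $O(n^{1+2\gamma}\ln n)$ blocks lying in $[-1,1]$. The measure $\tilde\mu$ has mass one and mean zero, so it comes from a pair of states. Taking $n$ of order $\epsilon^{-1/\beta}$ bounds the upper limit by $(1+2\gamma)/\beta$. Now let $\gamma\to0$ and $\beta\to2\cdot3^{k-1}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:finite}]
It suffices to consider $2\le k<\infty$. Cut $[a,b]$ into $2n$ equal cells. On each, let $g$ be the $L^2$ projection of $\nu$ onto the polynomials of degree at most $s$. This projection is bounded in the uniform norm, independently of the cell, so $\|\nu-g\|_\infty=o(n^{2-s})$. In particular, $g$ lies between two positive constants for large $n$. On each cell $\nu-g$ has zero mass and zero first moment, so $\nu=g+O_*(n^{-s})$ by Eq.~\eqref{eq:local}.

Theorem~\ref{th:core}, rescaled to $[a,b]$, now gives a pair of states in dimension $O(n^{1+\gamma})$ with error $O(n^{-\min\{s,\beta\}})$. Let $\gamma\to0$ and $\beta\to2\cdot3^{k-1}$ as before.
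\end{proof}

\section{Applications}

\subsection{Quantum levels against classical bits}

A hybrid memory~\cite{kuperberg} made of one $k$-level quantum system and $b$ classical bits holds the states that are block diagonal with $2^b$ blocks of size $k$. The least number of blocks needed for a curve lies between $N_k/k$ and $N_k$. Theorem~\ref{th:smooth} can therefore be restated as follows.

\begin{corollary}
Fix a smooth Lorenz curve and an integer $k\ge1$. The least number of classical bits which, together with one $k$-level system, can carry a pair of states reproducing the curve within $\epsilon$ is
\[
b=\Big(\frac1{2\cdot3^{k-1}}+o(1)\Big)\log_2\frac1\epsilon\qquad(\epsilon\to0).
\]
\end{corollary}

A classical $k$-level system would save about $\log_2k$ bits. By contrast, one qubit asymptotically replaces two thirds of the classical register, and two qubits replace $26/27$ of it.

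\subsection{Hilbert $\alpha$-divergences}

For $\alpha>1$, the Hilbert $\alpha$-divergence of Ref.~\cite{BG} is $\frac\alpha{\alpha-1}\log_2$ of the largest ratio $\Tr[E\rho_1]/\Tr[E\rho_2]$ over $\alpha^{-1}\le E\le1$. Writing $\alpha E=1+(\alpha-1)E'$ gives
\[
H_\alpha(\rho_1\|\rho_2)=\frac\alpha{\alpha-1}\max_{(x,y)\in\cT}\log_2\frac{1+(\alpha-1)y}{1+(\alpha-1)x},
\]
which makes sense for any Lorenz curve. Moving the region by $\epsilon$ changes this quantity by at most $2\alpha\epsilon/\ln2$. Hence, for a smooth curve, a single pair of states in dimension $\epsilon^{-o(1)}$ matches all the Hilbert $\alpha$-divergences at once to this accuracy, in both orders of the arguments.

\section{Discussion}

We have determined the exponent of the dimension cost for every smooth Lorenz curve, and the worst-case exponent for $s$-regular curves. Two separate effects limit the accuracy. The profile of an $n$-level pair is close to a rational function of degree $n$ times a logarithmic factor, so it cannot follow many more than $n$ oscillations. In addition, when the target has a bounded radius of curvature, the eigenvalues of the average state within a block can at most be cubed from one to the next, up to a constant, until they reach the order $\sqrt\epsilon$. Our construction shows that, for the classes considered, no other effect changes the exponent.

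These results concern the curve alone, and do not assert that the approximating states can be converted by a channel into another pair with a similar curve. They are also asymptotic at fixed $k$, and we have not tracked how the constants grow with $k$. It remains open whether the $o(1)$ in the exponent can be removed, and how fast the unrestricted cost $N_\infty(\Gamma,\epsilon)$ grows for an analytic curve such as the parabola.

\end{document}
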